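\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[left=1.3in,right=1.3in]{geometry}

\newcommand{\n}[1]{\overline{#1}}
\newcommand{\UH}{\mathrm{UH}}
\newcommand{\IUH}{\mathrm{IUH}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\hd}{h_{\mathrm{dec}}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Are Shortest Refutations of Hitting Formulas\\ Hard to Find?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One can tell whether a hitting formula is satisfiable by looking at the lengths of its clauses. To find shortest resolution refutations of irreducible hitting formulas, however, Peitl and Szeider needed a SAT solver, and their computation stalled at 14 clauses. Is there an efficient way, at least if we settle for an approximation?

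We show that there is none unless $\mathrm{P}=\mathrm{NP}$. An unsatisfiable hitting formula with $m$ clauses needs refutations of length at least $2m-1$. For every small $\varepsilon>0$, it is NP-hard to distinguish irreducible ones with a refutation of length at most $(2+\varepsilon)m$ from those that need length at least $m^{3/2-\varepsilon}$. If the resolution width of hitting formulas is not linearly bounded in their clause width, then $3/2$ can be replaced by any constant. We also show that refuting a hitting formula one irreducible factor at a time can take length $m^{4/3-\varepsilon}$ where $3m$ suffices, and we express the exponent of the worst such loss through the worst-case resolution complexity of hitting formulas.
\end{abstract}

\section{Introduction}

A CNF formula is \emph{hitting} if no assignment falsifies two of its clauses. As Iwama~\cite{Iwama89} observed, such a formula is unsatisfiable exactly when the numbers $2^{-|C|}$, one for each clause $C$, add up to $1$. This test does not produce a resolution refutation, which led Peitl and Szeider~\cite{PS} to ask how long such refutations have to be. They reduced the question to \emph{irreducible} formulas, in which no non-trivial group of clauses is equivalent to a single clause. They then computed shortest refutations for all irreducible unsatisfiable hitting formulas with at most 13 clauses. Two formulas from their catalogue, shown in Figure~\ref{fig:two}, will be our building blocks.

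\begin{figure}[ht]
\begin{align*}
F_5:\quad &\{x_1,\n{x_2}\},\ \{x_2,\n{x_3}\},\ \{x_3,\n{x_1}\},\ \{x_1,x_2,x_3\},\ \{\n{x_1},\n{x_2},\n{x_3}\}\\
F_8:\quad &\{x,y,z\},\ \{\n x,\n y,\n z\},\ \{\n x,y,e\},\ \{x,\n y,\n e\},\\
&\{x,\n z,e\},\ \{\n x,z,\n e\},\ \{y,\n z,\n e\},\ \{\n y,z,e\}
\end{align*}
\caption{Two irreducible unsatisfiable hitting formulas~\cite[Examples 3 and 4]{PS}.}
\label{fig:two}
\end{figure}

Much has been learned since. There are infinitely many irreducible formulas~\cite{FHK}. Filmus, Hirsch, Riazanov, Smal, and Vinyals~\cite{FHR} proved that quasi-polynomial length always suffices, even in tree-like resolution, and that tree-like resolution can need superpolynomial length. They left the corresponding question for general resolution open, and proposed to attack it by separating the resolution width of hitting formulas from their clause width. In Nullstellensatz with dual variables, hitting formulas have polynomial-size refutations, and these can be constructed efficiently~\cite{BFS}.

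These results do not address the problem that Peitl and Szeider actually ran on their machines: given a hitting formula $F$, compute the length $h(F)$ of its shortest refutation. For arbitrary formulas this length is NP-hard to compute~\cite{Iwama97} and to approximate~\cite{ABMP}, and Atserias and M\"uller~\cite{AM} showed that even polynomial length is NP-hard to tell from exponential length. But the formulas in these reductions are not hitting, and the quasi-polynomial upper bound rules out a gap of that size for hitting formulas. We know of no earlier hardness result for computing $h(F)$ on this class.

So, are shortest refutations of hitting formulas hard to find? They are. Every unsatisfiable hitting formula with $m$ clauses has $h(F)\ge 2m-1$. Our main result, Theorem~\ref{thm:main}, says that for every small $\varepsilon>0$ it is NP-hard to distinguish
\[ h(F)\le(2+\varepsilon)m \qquad\text{from}\qquad h(F)\ge m^{3/2-\varepsilon}, \]
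even if $F$ is irreducible. The constant $3/2$ enters only as the ratio in a width separation that we construct, and the reduction works with any such ratio. In particular, if the separation proposed in~\cite{FHR} holds, then resolution cannot be automated on irreducible hitting formulas unless $\mathrm{P}=\mathrm{NP}$. We do not prove that separation here.

The reduction replaces each variable of a fixed formula by a decision tree built from a graph. When the graph needs many colours, the tree behaves like an indexing gadget, and a refutation must remember an address in order to remember a value. When few colours suffice, it is enough to remember the colour of the address.

We also show how far two theoretical statements of Peitl and Szeider can be taken. Their reduction to irreducible formulas loses a factor of about $m$ in length~\cite[Theorem 3]{PS}. Theorem~\ref{thm:embed} removes this factor, at the price of passing from $m$ to $4m+1$ clauses. They also found a formula on which refuting factor by factor takes length 21, while the optimum is 20~\cite[Example 4]{PS}. By Theorem~\ref{thm:dec}, the loss can be a factor of $m^{1/3-\varepsilon}$. More precisely, its worst-case exponent is $1-1/\alpha$, where $\alpha$ is the exponent of the worst-case resolution complexity of hitting formulas.

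\section{Preliminaries}

\subsection{Formulas}

A \emph{clause} is a finite set of literals without a complementary pair, a \emph{formula} is a finite set of clauses, and $\bot$ is the empty clause. We identify a partial assignment with the set of literals it makes true. Thus $\tau$ falsifies $C$ if $\n C\subseteq\tau$, and in that case we say that $C$ \emph{covers} $\tau$. Two assignments are \emph{consistent} if they agree on their common variables. We write $F[\tau]$ for the restriction of $F$ by $\tau$.

Two clauses \emph{clash} if one contains the negation of a literal of the other, and a formula is \emph{hitting} if any two of its clauses clash. A formula is unsatisfiable and hitting (a \emph{UH}) exactly when every total assignment is covered by precisely one clause. A UH is minimally unsatisfiable, so it has fewer variables than clauses~\cite{AL}.

\subsection{Resolution Refutations}

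A \emph{refutation} of $F$ is a sequence of clauses ending in $\bot$, each of which is an \emph{axiom} (a clause of $F$) or the resolvent of two earlier clauses. Its \emph{length} is the number of its clauses, axioms included, and its \emph{width} is the size of its largest clause. We write $h(F)$ for the least length of a refutation of $F$, and for a class of formulas we take the maximum. A refutation of a UH uses every axiom, so $h(F)\ge 2|F|-1$.

We use three standard facts. First, $h(F[\tau])\le h(F)$. Second, $h(F')\le h(F)$ if every clause of $F$ contains a clause of $F'$. The third concerns decision trees, whose leaves we identify with the assignments that lead to them. Suppose a tree with $L$ leaves queries no variable of $\tau$, and for each leaf $\lambda$ the assignment $\tau\cup\lambda$ falsifies a clause that is already available. Then fewer than $L$ resolution steps yield a clause falsified by $\tau$.

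\subsection{Factors}

A \emph{factor} of $F$ is a subset $F'\subseteq F$ that is equivalent to a single clause $B$, called its \emph{basis}. The factor is \emph{non-trivial} if $1<|F'|<|F|$, and $F$ is \emph{irreducible} if it has no non-trivial factor~\cite{KZ}. If $F$ is a UH, then $B=\bigcap F'$, and $F'$ consists of exactly the clauses of $F$ that do not clash with $B$. The \emph{residue} $F[\n B]$ and the \emph{cofactor} $(F\setminus F')\cup\{B\}$ are then UHs as well~\cite[Lemmas 25 and 33]{KZ}.

An \emph{IUH} is an irreducible UH. We write $\UH(m)$ and $\IUH(m)$ for the classes with $m$ clauses, and put
\[ \alpha=\limsup_{m\to\infty}\frac{\log h(\UH(m))}{\log m}\in[1,\infty]. \]
Hitting formulas have polynomial-length refutations if and only if $\alpha$ is finite.

\section{Irreducibility}

We begin by showing that any UH can be made irreducible with little effect on its size or its resolution complexity. This will let us ignore factors in the main construction.

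\begin{definition}
Let $H$ be a UH. Take fresh variables $x_2,x_3$, and $y_C$ for each $C\in H$. The formula $\widehat H$ consists of the clause $\{x_2,\n{x_3}\}$ and, for each $C\in H$, the clauses
\[ C\cup\{y_C,\n{x_2}\},\quad C\cup\{y_C,x_2,x_3\},\quad C\cup\{\n{y_C},x_3\},\quad C\cup\{\n{y_C},\n{x_2},\n{x_3}\}. \]
\end{definition}

Each clause of $\widehat H$ has an \emph{origin} in $F_5$, obtained by deleting $C$ and renaming $y_C$ to $x_1$.

\begin{theorem}\label{thm:embed}
If $H\in\UH(m)$, then $\widehat H\in\IUH(4m+1)$ and
\[ h(H)\le h(\widehat H)\le h(H)+8m+1. \]
In particular, $h(\UH(m))\le h(\IUH(4m+1))$.
\end{theorem}

\begin{proof}
For a total assignment $\tau$, let $C$ be the clause of $H$ that covers it, and put $\pi(\tau)=(\tau(y_C),\tau(x_2),\tau(x_3))$. Exactly one clause of $F_5$ covers $\pi(\tau)$, so exactly one clause of $\widehat H$ covers $\tau$. Hence $\widehat H$ is a UH. Moreover, $\pi$ maps the assignments covered by a clause \emph{onto} those covered by its origin.

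Let $F'$ be a factor of $\widehat H$ with at least two clauses, let $B$ be its basis, and let $Q$ be the set of assignments covered by $B$. The three coordinates of $\pi$ depend on disjoint sets of variables, so $\pi(Q)$ is a subcube of $\{0,1\}^3$. The origins of the clauses in $F'$ therefore form a factor of $F_5$. As $F_5$ is irreducible, there are five origins or just one.

If there are five, then $F'$ contains $\{x_2,\n{x_3}\}$ and a clause $C\cup\{y_C,\n{x_2}\}$. These have no common literal, so $B=\bot$ and $F'=\widehat H$. If there is one, then it mentions $x_1$, and $F'$ contains its copies for two different clauses $C,C'\in H$. The variable $y_C$ does not occur in the second copy, so it does not occur in $B$. Take an assignment covered by the first copy and flip $y_C$. We stay in $Q$, but the first coordinate of $\pi$ changes, although the origin fixes it. This is a contradiction, and so $\widehat H$ is irreducible.

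Setting $x_2=x_3=1$ and all $y_C=0$ restricts $\widehat H$ to $H$, which gives the lower bound. For the upper bound, list the $4m+1$ axioms. For each $C\in H$, derive
\[ C\cup\{y_C,x_2\},\quad C\cup\{y_C\},\quad C\cup\{\n{y_C},\n{x_3}\},\quad C\cup\{\n{y_C}\},\quad C \]
in five steps. Finish with the $h(H)-m$ resolvents of a shortest refutation of $H$.
\end{proof}

We will also need to add easy clauses to an IUH without creating factors. For this we use the twisting operation of Filmus et al.~\cite[Lemma 2.23]{FHK}. It says that if an IUH contains two clauses $R\cup\{\n a\}$ and $R\cup\{a,b\}$, where the variables $a,b$ do not occur in $R$, and $p$ is a fresh variable, then replacing these two clauses by
\[ R\cup\{\n a,p\},\quad R\cup\{a,b,p\},\quad R\cup\{b,\n p\},\quad R\cup\{\n a,\n b,\n p\} \]
yields an IUH. Given fresh variables $p_1,\dots,p_N$, we write
\begin{equation}\label{eq:chain}
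P_i=\{p_1,\dots,p_{i-1},\n{p_i}\}\quad(1\le i\le N),\qquad P_{N+1}=\{p_1,\dots,p_N\}.
\end{equation}
Resolving $P_{N+1}$ with $P_N,\dots,P_1$ in turn gives $\bot$ in $N$ steps.

\begin{lemma}\label{lem:pad}
Given a UH $H$ and $N\ge1$, one can construct, in time polynomial in $|H|+N$, an IUH $F$ with $4|H|+1+2N$ clauses such that
\[ h(H)\le h(F)\le h(H)+8|H|+4N+5. \]
\end{lemma}

\begin{proof}
The formula $\widehat H$ contains a pair that can be twisted, with $R=C\cup\{y_C\}$, $a=x_2$, and $b=x_3$. Twist it with $p_1$, twist the two clauses containing the literal $p_1$ with $p_2$, and continue up to $p_N$. In the resulting IUH $F$, the pair has been replaced by
\[ R\cup\{\n a\}\cup P_{N+1},\quad R\cup\{a,b\}\cup P_{N+1},\quad R\cup\{b\}\cup P_i,\quad R\cup\{\n a,\n b\}\cup P_i \]
for $1\le i\le N$. Setting all $p_i=0$ gives back $\widehat H$.

From these $2N+2$ clauses we derive $R\cup\{b\}\cup P_{N+1}$ in one step, then $R\cup\{b\}$ and $R\cup\{\n a,\n b\}$ in $N$ steps each, and finally $R\cup\{\n a\}$ in one step. We now have a subclause of every clause of $\widehat H$. Hence $h(\widehat H)\le h(F)\le h(\widehat H)+4N+4$, and Theorem~\ref{thm:embed} completes the proof.
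\end{proof}

\section{Seeds}

Our reduction starts from a fixed object, which is a hitting formula whose variables take bit strings as values. We measure its hardness by the game of Atserias and Dalmau~\cite{AD}. For a partial map $\sigma$, let $|\sigma|$ be the size of its domain.

\begin{definition}
Let $V$ be a finite set and $\Sigma=\{0,1\}^d$, where $d\ge1$. A \emph{seed} is a set $S$ of non-empty partial maps $V\to\Sigma$ such that every total map extends exactly one member of $S$. Its \emph{width} is $\max_{\sigma\in S}|\sigma|$.

A \emph{$w$-strategy} for $S$ is a non-empty family $\HH$ of partial maps $V\to\Sigma$ that is closed under restriction, contains no member of $S$, and has the following extension property: if $\sigma\in\HH$, $|\sigma|<w$, and $x\in V\setminus\dom\sigma$, then some extension of $\sigma$ to $x$ lies in $\HH$.

We let $\rho$ be the supremum of $w/t$ over all seeds of width $t$ that have a $w$-strategy, for integers $w,t\ge1$.
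\end{definition}

For $d=1$, seeds are UHs, and strategies come from width lower bounds. We recall the argument from~\cite{AD}.

\begin{lemma}\label{lem:width}
Suppose a UH $F$ has clauses of size at most $t$ and no refutation of width less than $w$, where $w>t$. Then $\rho\ge w/t$.
\end{lemma}

\begin{proof}
Take the seed $\{\n C\mid C\in F\}$. Let $\HH$ consist of the assignments that falsify no clause derivable in width less than $w$. Only the extension property needs checking. If both extensions of $\sigma\in\HH$ to $x$ falsify such clauses, then $\sigma$ falsifies their resolvent on $x$. For $|\sigma|<w$ this contradicts $\sigma\in\HH$.
\end{proof}

We obtain good seeds by composing $F_8$ with itself. Recursive composition is a familiar way to separate subcube partitions from decision trees~\cite{Sav,KRS}. The extra bits in our values serve one purpose: whoever chooses the last missing leaf below a node controls the entire value of that node.

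\begin{theorem}\label{thm:seed}
For each $d\ge1$ there is a seed of width $3^d$ with a $\frac32(3^d-1)$-strategy. Consequently, $\rho\ge3/2$.
\end{theorem}

\begin{proof}
Let $V$ be the set of leaves of the complete $4$-ary tree of height $d$. Identify the children of each inner node with the four variables of $F_8$. A partial map $\sigma\colon V\to\{0,1\}^d$ \emph{determines} some nodes, and gives a determined node of height $j$ a value in $\{0,1\}^{d-j}$, as follows. A leaf $x$ is determined if $x\in\dom\sigma$, and its value is $\sigma(x)$. An inner node is determined if the first bits of the values of its determined children falsify a clause of $F_8$. This clause is unique because $F_8$ is hitting. The value of the node is the bitwise XOR of the values of the three children named by the clause, with the first bit removed. Extending $\sigma$ changes neither the clause nor the value of a determined node.

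Suppose $\sigma$ determines the root. Descend from the root, always into the three children named by the clause, and restrict $\sigma$ to the $3^d$ leaves reached. Call the result the \emph{witness} of $\sigma$. A witness determines the root, and it is the witness of each of its extensions. Every total map determines the root, because $F_8$ is unsatisfiable. So the witnesses form a seed of width $3^d$.

Let $\HH$ consist of the maps that do not determine the root. This family is non-empty, closed under restriction, and contains no witness. Suppose that $\sigma\in\HH$, that $x\notin\dom\sigma$, and that every extension of $\sigma$ to $x$ determines the root. We must show that $|\sigma|\ge\frac32(3^d-1)$.

Let $x=u_0,u_1,\dots,u_d$ be the path from $x$ to the root. The extensions affect only nodes on this path, and $u_j$ can become determined only if $u_{j-1}$ becomes determined. Hence each $u_j$ is undetermined under $\sigma$ and determined under every extension.

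We claim that every possible value of $u_j$ is attained by some extension, and that for $j\ge1$ the three siblings of $u_{j-1}$ are determined under $\sigma$. This is clear for $j=0$. Assume it for $j-1$, and let $C_b$ be the clause that determines $u_j$ when the value of $u_{j-1}$ has first bit $b$. Both $C_0$ and $C_1$ mention $u_{j-1}$, since otherwise $\sigma$ would determine $u_j$. They clash on this variable and on no other. But two clauses of $F_8$ on the same variables clash on all three. So $C_0$ and $C_1$ together mention all four children of $u_j$, and the three siblings are determined. Fixing $b=0$ and varying the remaining bits of $u_{j-1}$ produces every value of $u_j$. This proves the claim.

A determined node of height $j-1$ has at least $3^{j-1}$ assigned leaves below it. Therefore $|\sigma|\ge\sum_{j=1}^d3\cdot3^{j-1}=\frac32(3^d-1)$.
\end{proof}

\section{Generating Hitting Formulas from Graphs}

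Throughout this section we fix an integer $r\ge1$ and a seed $S$ of width $t$ over $V$ and $\Sigma=\{0,1\}^d$, with a $w$-strategy $\HH$. We put $v=|V|$. Constants in asymptotic notation may depend on $S$ and $r$. Let $\Gamma$ be a graph on the vertices $1,\dots,n$, with chromatic number $\chi(\Gamma)$.

A \emph{stage} has address variables $z_1,\dots,z_n$ and \emph{cells} $y_1,\dots,y_n$, where each cell is a string of $d$ variables. The stage is evaluated by the following decision tree.
\begin{enumerate}
\item Query $z_1,\dots,z_n$ in order. \emph{Abort} on seeing a second $1$, or at the end if there was no $1$. Otherwise let $a$ be the vertex with $z_a=1$.
\item Query, in a fixed order, the variables of all cells $y_b$ such that $b\ne a$ is not adjacent to $a$. Abort on seeing a $1$.
\item Query the cell $y_a$ and \emph{return} its content.
\end{enumerate}
This tree has $O(n^2)$ aborting leaves, and one returning leaf $\lambda_{a,s}$ for each vertex $a$ and each $s\in\Sigma$.

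For each $x\in V$ we take $r$ stages, with all $rv$ stages on disjoint variables. The tree $T_x$ evaluates the stages of $x$ one after another. If one of them aborts, $T_x$ stops at once and outputs $0^d$. Otherwise it outputs the XOR of the $r$ returned strings. A path contains at most one abort, so $T_x$ has $L=O(n^{r+1})$ leaves. This is the reason for using many stages: the aborts cost only one extra factor of $n$, however large $r$ is.

\begin{definition}
The formula $G_\Gamma$ contains the clause $\n{\bigcup_{x\in\dom\sigma}\lambda_x}$ for each $\sigma\in S$ and each choice of leaves $\lambda_x$ of $T_x$ with output $\sigma(x)$, for $x\in\dom\sigma$.
\end{definition}

A total assignment reaches one leaf in each $T_x$, and the resulting outputs extend exactly one member of $S$. So $G_\Gamma$ is a UH. It has at most $|S|L^t=O(n^{(r+1)t})$ clauses and can be constructed in polynomial time. We now bound $h(G_\Gamma)$ from both sides in terms of $\chi(\Gamma)$.

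\subsection{Few Colours}

The idea of covering a whole colour class with one conjunction goes back to Pitt and Valiant~\cite{PV}. We arrange such conjunctions in a short list, and let the refutation exclude them one at a time.

\begin{lemma}\label{lem:guards}
Let $k=\chi(\Gamma)$. For each $x\in V$ there is an ordered list of $\ell=O(n^2k^r)$ partial assignments to the variables of $T_x$, called \emph{guards} and labelled by elements of $\Sigma$, and there is a map $\varphi$ from the leaves of $T_x$ to the list, such that
\begin{enumerate}[(a)]
\item $\varphi(\lambda)\subseteq\lambda$, and the label of $\varphi(\lambda)$ is the output of $\lambda$;
\item if a leaf $\lambda$ is consistent with a guard $g$, then $\varphi(\lambda)\le g$ in the order of the list;
\item the last guard is the empty assignment.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a proper colouring with $k$ colours. We first treat a single stage, allowing `abort' as a label. The list begins with the aborting leaves, each of which is its own image under $\varphi$. Next comes a guard $g_{I,s}$ with label $s$ for each colour class $I$ and each $s\in\Sigma\setminus\{1^d\}$, in non-decreasing order of the number of ones in $s$. It sets $z_b=0$ for all $b\notin I$, and it sets the $i$-th variable of $y_b$ to $0$ whenever $b\in I$ and $s_i=0$. The list ends with the empty assignment, labelled $1^d$. We map $\lambda_{a,1^d}$ to this last guard. For $s\ne1^d$ we map $\lambda_{a,s}$ to $g_{I,s}$, where $I$ is the class of $a$.

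Property (a) holds because the other vertices of $I$ are not adjacent to $a$, so that $\lambda_{a,s}$ sets their cells to zero. Property (b) is clear if $\lambda$ or $g$ aborts, since different leaves are inconsistent, and it is clear if $g$ is last. In the remaining case, $\lambda_{a,s'}$ is consistent with $g_{I,s}$. Then $a\in I$ and $s'\le s$ in every coordinate. Either $s'=s$ and $\varphi(\lambda_{a,s'})=g_{I,s}$, or $s'$ has fewer ones and its guard comes earlier.

A guard for $T_x$ is the union of a sequence $(g_1,\dots,g_j)$ of guards for its first $j$ stages, where $g_1,\dots,g_{j-1}$ do not abort, and either $g_j$ aborts or $j=r$. Its label is $0^d$ if $g_j$ aborts, and the XOR of the labels otherwise. We order these sequences lexicographically; none is a proper prefix of another. A stage has $O(n^2)$ aborting guards and at most $2^dk$ others, so there are $O(n^2k^r)$ sequences. A leaf of $T_x$ is a sequence of stage leaves, and we apply $\varphi$ to each of them. All three properties carry over stage by stage.
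\end{proof}

\begin{lemma}\label{lem:upper}
$h(G_\Gamma)=O\bigl(n^{(r+1)t+2v}\,\chi(\Gamma)^{rv}\bigr)$.
\end{lemma}

\begin{proof}
List the axioms. Then go through the $\ell^v$ tuples $g=(g_x)_{x\in V}$ of guards in lexicographic order. For each of them we derive a clause falsified by $\tau_g=\bigcup_x g_x$. By (c), the last of these clauses is $\bot$.

Given $g$, its labels form a total map $V\to\Sigma$, which extends some $\sigma\in S$. Consider the tree that runs the trees $T_x$, $x\in\dom\sigma$, in succession, skipping the queries that $\tau_g$ answers. It has at most $L^t$ leaves. Each of them corresponds to a choice of leaves $\lambda_x$ consistent with $g_x$. It suffices to show that $\tau'=\tau_g\cup\bigcup_{x\in\dom\sigma}\lambda_x$ falsifies an available clause.

If $\varphi(\lambda_x)=g_x$ for all $x\in\dom\sigma$, then by (a) each $\lambda_x$ outputs $\sigma(x)$, and $\tau'$ falsifies an axiom. Otherwise, (b) gives $\varphi(\lambda_x)<g_x$ for some $x$. Replacing $g_x$ by $\varphi(\lambda_x)$ yields an earlier tuple $g'$. By (a) we have $\tau_{g'}\subseteq\tau'$, so $\tau'$ falsifies the clause derived for $g'$.

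The total length is at most $|G_\Gamma|+\ell^vL^t$, which is the claimed bound.
\end{proof}

\subsection{Many Colours}

To turn width into length we use a random restriction, in the manner of Dantchev and Riis~\cite{DR} and of Atserias, Lauria, and Nordstr\"om~\cite{ALN}. In our setting only the cells adjacent to the address can be filled at random, and this is where the graph enters.

For a non-empty set $W$ of vertices, let $\iota(W)$ be the size of its largest independent subset. Fix a set $W$ that maximises $K=|W|/\iota(W)$. Removing a largest independent set removes at least a $1/K$ fraction of any set of vertices. Doing so repeatedly exhausts $\Gamma$ within $1+K\ln n$ rounds, and therefore
\begin{equation}\label{eq:K}
K\ge\frac{\chi(\Gamma)}{1+\ln n}.
\end{equation}

We define a random restriction $\xi$ independently in each stage. Pick $a\in W$ uniformly, set $z_a=1$, and set the other address variables to $0$. For $b\ne a$, fill the cell $y_b$ with uniformly random bits if $b$ is adjacent to $a$, and with zeros otherwise. The cell $y_a$ stays unassigned and is called \emph{live}. A clause \emph{touches} the stage if it mentions a variable of the live cell.

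\begin{lemma}\label{lem:touch}
Fix a clause $D$ and a stage. The probability that $D$ touches the stage, and $\xi$ satisfies no literal of $D$ in this stage, is at most $1/K$.
\end{lemma}

\begin{proof}
Let $X$ be the set of all $b\in W$ such that $D$ mentions a variable of $y_b$, and let $\deg(a)$ be the number of neighbours of $a$ in $X$. The event requires $a\in X$. Given such an $a$, the cell of each neighbour in $X$ satisfies $D$ with probability at least $1/2$, independently of the others. So the probability is at most
\[ \frac1{|W|}\sum_{a\in X}2^{-\deg(a)}\le\frac1{|W|}\sum_{a\in X}\frac1{1+\deg(a)}\le\frac{\iota(W)}{|W|}. \]
The last step is the Caro--Wei bound: in a random order of $X$, the vertices that precede all their neighbours form an independent set, and the last sum is its expected size.
\end{proof}

\begin{lemma}\label{lem:walk}
For every outcome of $\xi$, every refutation of $G_\Gamma$ contains a clause that is not satisfied by $\xi$ and touches at least $rw$ stages.
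\end{lemma}

\begin{proof}
Let $\eta$ assign values to some of the live cells. We write $\eta^*$ for the partial map $V\to\Sigma$ that is defined at $x$ if all $r$ live cells of $x$ are assigned, and that sends $x$ to their XOR.

Suppose the lemma fails. We walk from $\bot$ towards the axioms. At the current clause $D$ we keep an assignment $\eta$ to the live cells of exactly the stages that $D$ touches, such that $\xi\cup\eta$ falsifies $D$ and $\eta^*\in\HH$. We start with $\eta$ empty. As $\xi$ does not satisfy $D$, the clause touches fewer than $rw$ stages, and so $|\eta^*|<w$.

Let $D$ be a resolvent on the variable $p$. If $\xi\cup\eta$ does not assign $p$, then $p$ lies in an unassigned live cell of some $x\in V$, and we extend $\eta$ to this cell. If $x$ has another unassigned live cell, any value will do. If not, the value of the cell controls $\eta^*(x)$, and the extension property lets us keep $\eta^*\in\HH$. Now $p$ is assigned, so $\xi\cup\eta$ falsifies one of the premises. We move to that premise and restrict $\eta$ to the stages it touches. Since $\HH$ is closed under restriction, the invariant is restored.

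The walk ends at an axiom, given by some $\sigma\in S$ and leaves $\lambda_x\subseteq\xi\cup\eta$. A leaf of $T_x$ that is consistent with $\xi$ does not abort. It reads all $r$ live cells of $x$ and outputs their XOR. Hence $\eta^*$ extends $\sigma$, and so $\sigma\in\HH$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:lower}
$h(G_\Gamma)\ge2^{-rv}K^{rw}\ge2^{-rv}\bigl(\chi(\Gamma)/(1+\ln n)\bigr)^{rw}$.
\end{lemma}

\begin{proof}
Fix a clause and a set of $rw$ stages. By Lemma~\ref{lem:touch} and independence, the probability that the clause touches all of these stages and is not satisfied by $\xi$ is at most $K^{-rw}$. There are at most $2^{rv}$ sets of stages. By Lemma~\ref{lem:walk} and the union bound, a refutation of length $s$ has $s\,2^{rv}K^{-rw}\ge1$. The second inequality is~\eqref{eq:K}.
\end{proof}

\begin{corollary}\label{cor:alpha}
$\alpha\ge\rho\ge3/2$.
\end{corollary}

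\begin{proof}
For the complete graph we have $K=n$. This gives UHs with $O(n^{(r+1)t})$ clauses that need length $\Omega(n^{rw})$, so $\alpha\ge\frac{r}{r+1}\cdot\frac wt$. Let $r$ grow, and take the supremum over all seeds.
\end{proof}

\section{Approximating Shortest Refutations}

We use the inapproximability of the chromatic number in its gap form. Feige and Kilian~\cite{FK} proved it under randomised reductions, and Zuckerman removed the randomness.

\begin{theorem}[Zuckerman~\cite{Zuc}]\label{thm:zuck}
For every $0<\delta<1/2$, it is NP-hard to distinguish $n$-vertex graphs with $\chi(\Gamma)\le n^\delta$ from those with $\chi(\Gamma)\ge n^{1-\delta}$.
\end{theorem}

All the pieces for the main result are now in place.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$ and $1<\beta<\rho$. Given an IUH $F$ with $m$ clauses, it is NP-hard to distinguish $h(F)\le(2+\varepsilon)m$ from $h(F)\ge m^\beta$. In particular, this holds whenever $1<\beta<3/2$.
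\end{theorem}

\begin{proof}
Choose a seed with $w>\beta t$. Then choose $r\ge3$ so large that
\[ (r-1)w>\beta u,\qquad\text{where } u=(r+1)t+3v+1. \]
We reduce from the problem in Theorem~\ref{thm:zuck} with $\delta=1/r$, and we may assume that $n$ is large. Given $\Gamma$, let $F$ be the IUH that Lemma~\ref{lem:pad} builds from $G_\Gamma$ and $N=n^u$. This takes polynomial time. Since $|G_\Gamma|=O(N/n)$, the number $m$ of clauses of $F$ satisfies $2N\le m\le3N$.

If $\chi(\Gamma)\le n^{1/r}$, then Lemma~\ref{lem:upper} gives $h(G_\Gamma)=O(n^{(r+1)t+3v})=O(N/n)$. Hence
\[ h(F)\le4N+O(N/n)\le(2+\varepsilon)m. \]
If $\chi(\Gamma)\ge n^{1-1/r}$, then Lemma~\ref{lem:lower} gives
\[ h(F)\ge h(G_\Gamma)\ge\frac{n^{(r-1)w}}{2^{rv}(1+\ln n)^{rw}}\ge(3n^u)^\beta\ge m^\beta. \]
The last sentence of the theorem follows from Theorem~\ref{thm:seed}.
\end{proof}

The constant $2$ cannot be lowered, since $h(F)\ge2m-1$ always holds.

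\begin{corollary}\label{cor:approx}
It is NP-complete to decide whether an IUH with $m$ clauses has a refutation of length at most $3m$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $h$ on IUHs within a factor of $m^\gamma$ for any constant $\gamma<\rho-1$, and in particular for any $\gamma<1/2$.
\end{corollary}

\begin{proof}
A refutation of length $3m$ can be guessed and checked. Both hardness claims follow from Theorem~\ref{thm:main}, the second by taking $1+\gamma<\beta<\rho$.
\end{proof}

There is a limit to how far Corollary~\ref{cor:approx} could go. For $\gamma>\alpha-1$, merely printing $m^{1+\gamma}$ approximates $h(F)$ within $m^\gamma$ for all large $m$. So the threshold of approximability lies between $\rho-1$ and $\alpha-1$.

Recall that an algorithm \emph{automates} resolution on a class of formulas if it finds a refutation of each member $F$ in time polynomial in $h(F)$ and the size of $F$.

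\begin{corollary}\label{cor:auto}
Suppose there is no constant $c$ such that, for all $t$, every UH with clauses of size at most $t$ has a refutation of width at most $ct$. Then resolution cannot be automated on IUHs unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:width}, the assumption gives $\rho=\infty$. An IUH with $m$ clauses has fewer than $m$ variables. So an automating algorithm refutes every IUH with $m\ge2$ and $h(F)\le3m$ within $m^b$ steps, for some constant $b\ge1$. In that time it cannot output a refutation of length $m^{b+1}$. Running it for $m^b$ steps thus solves the problem of Theorem~\ref{thm:main} for $\beta=b+1$.
\end{proof}

\section{Decomposition Refutations}

A reducible UH can be refuted by deriving the basis of a factor, and then refuting the cofactor~\cite[Lemma 2]{PS}. We now ask what this strategy costs when it is carried through to irreducible pieces. We allow it the best choice of factors, and a shortest refutation of each piece.

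\begin{definition}
For an IUH $F$, let $\hd(F)=h(F)$. For a reducible UH $F$, let $\hd(F)$ be the minimum of $\hd(F_1)+\hd(F_2)-1$, where $F_1$ and $F_2$ are the residue and the cofactor of a non-trivial factor of $F$.
\end{definition}

The strategy is wasteful when many factors have the same hard residue, because a refutation could share the work among them. The next theorem shows that, up to lower-order terms in the exponent, this is the worst case.

\begin{theorem}\label{thm:dec}
Let $\gamma>1$ be a real number.
\begin{enumerate}
\item If $\gamma<\alpha$, then for infinitely many $m$ there is $F\in\UH(m)$ with $h(F)\le3m$ and $\hd(F)=\Omega(m^{2-1/\gamma})$.
\item Every $F\in\UH(m)$ has $\hd(F)\le m\cdot h(F)$. If $\gamma>\alpha$, then moreover $\hd(F)=O(m^{1-1/\gamma})\cdot h(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} By the definition of $\alpha$ and Theorem~\ref{thm:embed}, there are arbitrarily large IUHs $A$ with $a$ clauses and $s=h(A)\ge a^\gamma$. For $A_1,\dots,A_N\in\{A,\{\bot\}\}$, and with the notation~\eqref{eq:chain}, consider the UH
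\[ \langle A_1,\dots,A_N\rangle=\{P_{N+1}\}\cup\{\,C\cup P_i\mid 1\le i\le N,\ C\in A_i\,\}. \]
The \emph{level} of a clause is the index of its part $P_i$.

We first find the non-trivial factors $F'$ of this formula. If all clauses of $F'$ have the same level $i$, then they come from a factor of $A_i$. Since $A$ is irreducible, $A_i=A$ and $F'$ is the entire level. The residue is $A$, and the cofactor has $\{\bot\}$ in place of $A_i$.

Otherwise let $i$ be the least level in $F'$, and let $B$ be the basis. Then $B$ mentions none of $p_i,\dots,p_N$ and contains none of $\n{p_1},\dots,\n{p_{i-1}}$. So $P_{N+1}$ does not clash with $B$, and it belongs to $F'$. It follows that $B=\{p_1,\dots,p_{i-1}\}$. The residue is $\langle A_i,\dots,A_N\rangle$, up to renaming, and the cofactor is $\langle A_1,\dots,A_{i-1}\rangle$.

A level with $A_i=A$ is always a non-trivial factor. Hence, by induction on the number of clauses, $\hd(\langle A_1,\dots,A_N\rangle)\ge1+j(s-1)$, where $j$ is the number of indices $i$ with $A_i=A$.

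Now take $N=\lceil s/a\rceil$ and $F=\langle A,\dots,A\rangle$. Then $m=Na+1$ satisfies $s<m\le2s$, and
\[ \hd(F)\ge N(s-1)\ge s^{1-1/\gamma}(s-1)=\Omega(m^{2-1/\gamma}). \]
On the other hand, resolving $P_{N+1}$ with $C\cup P_N,\dots,C\cup P_1$ derives any $C\in A$ in $N$ steps. After that we refute $A$ just once. Thus $h(F)\le m+Na+s\le3m$.

\textbf{Part 2.} Assume $m\ge2$, and decompose $F$ in any way into irreducible pieces $F_j$ with $m_j\ge2$ clauses. Then $\sum_j(m_j-1)=m-1$ and $\hd(F)\le\sum_jh(F_j)$. A residue is a restriction, and a cofactor arises by shortening clauses, so $h(F_j)\le h(F)$ for all $j$. This gives the first bound.

If $\gamma>\alpha$, there is a constant $c$ such that every UH $H$ has $h(H)\le(c|H|)^\gamma$. Then $h(F_j)=h(F_j)^{1-1/\gamma}h(F_j)^{1/\gamma}\le h(F)^{1-1/\gamma}\,cm_j$. We sum over $j$, using $\sum_jm_j\le2m$ and $h(F)\ge m$, and obtain
\[ \hd(F)\le2cm\,h(F)^{1-1/\gamma}\le2c\,m^{1-1/\gamma}\,h(F).\qedhere \]
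\end{proof}

Together with Corollary~\ref{cor:alpha}, this gives the following, where $1/\infty=0$.

\begin{corollary}
We have
\[ \limsup_{m\to\infty}\ \max_{F\in\UH(m)}\frac{\log\bigl(\hd(F)/h(F)\bigr)}{\log m}=1-\frac1\alpha\ \ge\ \frac13. \]
For every $\varepsilon>0$, there are arbitrarily large UHs $F$ with $m$ clauses, $h(F)\le3m$, and $\hd(F)\ge m^{4/3-\varepsilon}$.
\end{corollary}

\section{Conclusion}

Although the unsatisfiability of a hitting formula is evident, it is NP-hard to tell whether its resolution complexity is close to the least possible value or polynomially larger. Irreducibility does not help, since every unsatisfiable hitting formula is a restriction of an irreducible one with about four times as many clauses. Shortest refutations of the irreducible factors do not suffice either, since assembling them can lose a polynomial factor.

The exponents in our results rest on the ratio $3/2$ of Theorem~\ref{thm:seed}, which we do not claim to be optimal. Any better seed improves Theorem~\ref{thm:main} with no change to the reduction, and seeds of unbounded ratio would give the conclusion of Corollary~\ref{cor:auto} without its width assumption. At the other end of the scale, it would be interesting to know whether refutations of length $2m+k$ can be found in polynomial time for each fixed $k$.

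\begin{thebibliography}{99}

\bibitem{AL} Ron Aharoni and Nathan Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. \emph{J. Combin. Theory Ser. A}, 43:196--204, 1986.

\bibitem{ABMP} Michael Alekhnovich, Sam Buss, Shlomo Moran, and Toniann Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. \emph{J. Symbolic Logic}, 66(1):171--191, 2001.

\bibitem{AD} Albert Atserias and V\'ictor Dalmau. A combinatorial characterization of resolution width. \emph{J. Comput. System Sci.}, 74(3):323--334, 2008.

\bibitem{ALN} Albert Atserias, Massimo Lauria, and Jakob Nordstr\"om. Narrow proofs may be maximally long. \emph{ACM Trans. Comput. Log.}, 17(3), 2016.

\bibitem{AM} Albert Atserias and Moritz M\"uller. Automating resolution is NP-hard. \emph{J. ACM}, 67(5), 2020. arXiv:1904.02991.

\bibitem{BFS} Grigorii Braulov, Yuval Filmus, and Alexander V. Smal. Hitting is Nullstellensatz in disguise. arXiv:2612.37676, 2026.

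\bibitem{DR} Stefan Dantchev and S{\o}ren Riis. On relativisation and complexity gap for resolution-based proof systems. In \emph{Computer Science Logic (CSL)}, 2003.

\bibitem{FK} Uriel Feige and Joe Kilian. Zero knowledge and the chromatic number. \emph{J. Comput. System Sci.}, 57(2):187--199, 1998.

\bibitem{FHK} Yuval Filmus, Edward A. Hirsch, Sascha Kurz, Ferdinand Ihringer, Artur Riazanov, Alexander Smal, and Marc Vinyals. Irreducible subcube partitions. \emph{Electron. J. Combin.}, 30(3):P3.29, 2023. Numbering follows arXiv:2212.14685.

\bibitem{FHR} Yuval Filmus, Edward A. Hirsch, Artur Riazanov, Alexander Smal, and Marc Vinyals. Proving unsatisfiability with hitting formulas. In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2024. arXiv:2302.06241.

\bibitem{Iwama89} Kazuo Iwama. CNF-satisfiability test by counting and polynomial average time. \emph{SIAM J. Comput.}, 18(2):385--391, 1989.

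\bibitem{Iwama97} Kazuo Iwama. Complexity of finding short resolution proofs. In \emph{Mathematical Foundations of Computer Science (MFCS)}, 1997.

\bibitem{KRS} Robin Kothari, David Racicot-Desloges, and Miklos Santha. Separating decision tree complexity from subcube partition complexity. In \emph{APPROX/RANDOM}, 2015.

\bibitem{KZ} Oliver Kullmann and Xishun Zhao. Unsatisfiable hitting clause-sets with three more clauses than variables. arXiv:1604.01288, 2016.

\bibitem{PS} Tom\'a\v{s} Peitl and Stefan Szeider. Are hitting formulas hard for resolution? \emph{Discrete Appl. Math.}, 337:173--184, 2023. Numbering follows arXiv:2206.15225.

\bibitem{PV} Leonard Pitt and Leslie G. Valiant. Computational limitations on learning from examples. \emph{J. ACM}, 35(4):965--984, 1988.

\bibitem{Sav} Petr Savick\'y. On determinism versus unambiguous nondeterminism for decision trees. ECCC report TR02-009, 2002.

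\bibitem{Zuc} David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}
\end{document}
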